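# Entropic Gromov–Wasserstein Distances: Dimension-Free Sample Complexity and the Sub-Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Goldfeld, Mroueh and Sriperumbudur showed that the empirical quadratic entropic Gromov–Wasserstein (EGW) cost converges at rate $n^{-1/2}$ for 4-sub-Weibull marginals, with a constant that depends on both dimensions. We determine when this dependence can be removed. For Euclidean marginals whose norms are $\beta$-sub-Weibull at a fixed scale, a dimension-free parametric rate holds for every regularization level $\varepsilon>0$ if and only if $\beta\ge1$. As $\varepsilon\to0$, the best constant valid for all $n$ is $\exp(\Theta(\varepsilon^{-\beta/(2\beta-2)}))$ for $\beta>1$, and $\exp\exp(\Theta(\varepsilon^{-1/2}\log(1/\varepsilon)))$ for $\beta=1$. For $\beta<1$ there is a phase transition. The dimension-free minimax risk is $O(n^{-1/2})$ for large $\varepsilon$, but is $\exp(-(\log n)^{\beta+o(1)})$ for each sufficiently small $\varepsilon$. The plug-in estimator attains all the upper bounds.

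## 1. Introduction

Datasets that live in different spaces can still be compared through their internal distances. The Gromov–Wasserstein distance [Mém11] does so by finding the coupling that distorts those distances least. For $\mu\in\mathcal P(\mathbb R^{d_x})$ and $\nu\in\mathcal P(\mathbb R^{d_y})$, its quadratic entropic version [PCS16] is
$$
\mathsf S_\varepsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi\otimes\pi+\varepsilon\,\mathsf D_{\rm KL}(\pi\|\mu\otimes\nu).
$$
In practice, $\mu$ and $\nu$ are replaced by empirical measures $\hat\mu_n$ and $\hat\nu_n$. The sample complexity theorem of [ZGMS24] states that, for 4-sub-Weibull marginals of fixed scale and $\varepsilon\le1$,
$$
\mathbb E|\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)-\mathsf S_\varepsilon(\mu,\nu)|\lesssim_{d_x,d_y}\varepsilon^{-\frac92(\lceil(d_x\vee d_y)/2\rceil+1)}\,n^{-1/2}.\tag{1}
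$$
The tail assumption excludes Gaussians, and the constant deteriorates quickly with dimension. This raises three questions.

1. Can the dimensions be removed from (1)?
2. How heavy may the tails then be?
3. What is the best dimension-free constant?

### 1.1. Contribution

Theorem 1 removes both dimensions from (1) and relaxes the tail exponent from $4$ to $1$. It also shows that in fixed dimensions every positive exponent suffices, with a much smaller power of $1/\varepsilon$ than in (1).

Theorem 2 gives lower bounds for all estimators. For dimension-free estimation at every $\varepsilon$, the exponent $1$ cannot be lowered. As $\varepsilon\to0$, the dimension-free constants are optimal up to the constant factor in the top exponent. Under the original 4-sub-Weibull assumption, the best constant is $\exp(\Theta(\varepsilon^{-2/3}))$.

The threshold arises because EGW selects its own transport cost, through a matrix of bounded trace norm. Such a cost distinguishes only $\exp(O(r/\sqrt\varepsilon))$ locations at radius $r$, and this count competes with the tail mass $e^{-r^\beta}$. For the converse we construct nested shells of atoms. Each shell forces the optimal matrix to distinguish the atoms of the next one.

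### 1.2. Literature review

For compactly supported marginals, Groppe and Hundrieser [GH24] showed that the power of $1/\varepsilon$ in the EGW rate can be governed by $d_x\wedge d_y$. Li and Chen [LC26] obtained parametric rates for other divergence penalties, also with compact supports and fixed dimensions. Wu, Zhu and Shi [WZS26] treat a kernel variant with a 4-sub-Weibull reference measure. Houry, Feydy and Vialard [HFV26] extend EGW duality to compactly supported measures embedded in Hilbert spaces. Kato and Wang [KW25] study unregularized GW with unbounded marginals in fixed dimensions. To our knowledge, these works give no dimension-free EGW rate for unbounded marginals and no corresponding lower bound.

For entropic optimal transport (EOT), parametric rates for sub-Gaussian marginals are due to Mena and Niles-Weed [MNW19], and dimension-free rates for bounded costs to Rigollet and Stromme [RS25]. Leung, Okada and Wong [LOW26] determine the joint dependence on $(n,\varepsilon)$ for quadratic EOT in fixed dimension $d>4$, up to logarithms.

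We use several existing ideas.

- The variational formula is from [ZGMS24].
- Treating the two signs of the error separately appears in [KW25]. Chaining over population potentials appears in [LC26].
- Bounding the bias through the optimal density follows Stromme [Str23]. We correct marginals by rounding [AWR17] and data processing [EN22].
- Our partial convexity argument is a variant of the large-$\varepsilon$ convexity of [RGK24].
- The symmetrization in Section 5.1 is the positivity argument of [FSV+19]; see also [HFV26]. Testing against a randomly chosen support is a standard device; compare [NWR22].

### 1.3. Organization and notation

Section 2 recalls duality and Section 3 states the results. Sections 4 and 5 contain the proofs.

We write $\rho f=\int f\,d\rho$, $M_p(\rho)=\int\|x\|^pd\rho$ and $\Sigma_\rho=\int xx^\top d\rho$. The mutual information of a joint law is $\mathsf I(\pi)$. The squared Hellinger distance is $\mathsf H^2(\pi,\rho)=\int(\sqrt{d\pi}-\sqrt{d\rho})^2\le\mathsf D_{\rm KL}(\pi\|\rho)$. Singular values are $s_1\ge s_2\ge\cdots$, padded with zeros, and $\|\cdot\|_1$ is the trace norm. Unless stated otherwise, $c,C>0$ depend only on $\beta$ and may change from line to line.

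## 2. Background and Preliminaries

### 2.1. Entropic optimal transport

For compactly supported $\mu,\nu$ and a continuous cost $c$, we have [Nut21]
$$
\min_{\pi\in\Pi(\mu,\nu)}\{\pi c+\varepsilon\mathsf I(\pi)\}=\max_{f,g}\Big\{\mu f+\nu g+\varepsilon-\varepsilon\int e^{(f\oplus g-c)/\varepsilon}d\mu\otimes\nu\Big\}.\tag{2}
$$
Optimal potentials are almost surely unique up to $(f+a,g-a)$, and the optimal value is $\mu f+\nu g$. The unique optimal plan has density $p=e^{(f\oplus g-c)/\varepsilon}$. We use continuous versions satisfying $\nu p(x,\cdot)=\mu p(\cdot,y)=1$ for all $x,y$. If $\mu=\nu$ and $c$ is symmetric, we may take $f=g$.

### 2.2. Duality for entropic GW

Put $Z(x,y)=xy^\top$ and define
$$
J(\pi)=-4\pi(\|x\|^2\|y\|^2)-8\|\pi Z\|_F^2+\varepsilon\mathsf I(\pi),\qquad \mathsf S_2(\mu,\nu)=\inf_{\Pi(\mu,\nu)}J,
$$
$$
\mathsf S_1(\mu,\nu)=\int\|x-x'\|^4d\mu\otimes\mu+\int\|y-y'\|^4d\nu\otimes\nu-4M_2(\mu)M_2(\nu).
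$$
Note that $-12\sqrt{M_4(\mu)M_4(\nu)}\le\mathsf S_2\le0$. If $m_\mu,m_\nu$ are the means, expanding the square shows that the EGW objective equals
$$
\mathsf S_1(\mu,\nu)+J(\pi)+8\langle\pi(\|x\|^2y),m_\nu\rangle+8\langle\pi(\|y\|^2x),m_\mu\rangle.\tag{3}
$$

Let $\mathsf{OT}_A$ be the EOT value for the cost $c_A(x,y)=-4\|x\|^2\|y\|^2-32x^\top Ay$. Completing the square gives
$$
32\|A\|_F^2+\pi c_A+\varepsilon\mathsf I(\pi)=J(\pi)+8\|2A-\pi Z\|_F^2.\tag{4}
$$
For compactly supported marginals, centered or not, this yields the formula of [ZGMS24]:
$$
\mathsf S_2(\mu,\nu)=\min_A\Phi(A),\qquad\Phi(A)=32\|A\|_F^2+\mathsf{OT}_A(\mu,\nu).\tag{5}
$$
The minimum exists because $\Phi$ is continuous and coercive. By (4), a minimizer and its EOT plan $\pi$ satisfy
$$
2A=\pi Z,\qquad\text{and hence}\qquad 2\|A\|_1\le\sqrt{M_2(\mu)M_2(\nu)}.\tag{6}
$$

## 3. Sample Complexity of Entropic GW

**Setting.** For $\beta,\sigma>0$, let $\mathcal W_{\beta,\sigma}(\mathbb R^d)$ consist of the laws $\rho$ with
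$$
\int e^{(\|x\|/\sigma)^\beta}d\rho\le2.
$$
The assumption of [ZGMS24] is the case $\beta=4$, with their squared parameter equal to $\sigma^4/2$. We observe two independent i.i.d. samples of size $n$. Set
$$
\tau=\sigma^4/\varepsilon,\qquad T=\tau\vee3,\qquad\mathsf E_n=\sigma^{-4}\,\mathbb E|\mathsf S_\varepsilon(\hat\mu_n,\hat\nu_n)-\mathsf S_\varepsilon(\mu,\nu)|.
$$

**Theorem 1 (Upper bounds).** For each $\beta>0$ there are $c,C,\tau_0>0$, depending only on $\beta$, such that the following hold for all $\sigma,\varepsilon>0$, all $n,d_x,d_y\ge1$, and all $\mu\in\mathcal W_{\beta,\sigma}(\mathbb R^{d_x})$, $\nu\in\mathcal W_{\beta,\sigma}(\mathbb R^{d_y})$.

- **(a)** If $\beta>1$, then $\mathsf E_n\le\exp\big(CT^{\beta/(2\beta-2)}\big)\,n^{-1/2}$.
- **(b)** If $\beta=1$, then $\mathsf E_n\le\exp\exp\big(C\sqrt T\log T\big)\,n^{-1/2}$.
- **(c)** If $\beta<1$, then $\mathsf E_n\le C\exp\big(-c(T^{-1/2}\log n)^\beta\big)$. If also $\tau\le\tau_0$, then $\mathsf E_n\le Cn^{-1/2}$.
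- **(d)** For every $\beta>0$, $\mathsf E_n\lesssim_{\beta,d_x,d_y}T^{(d+1)/4}n^{-1/2}$, where $d=(d_x\wedge d_y)\vee2$.

For the converse, define the dimension-free minimax risk
$$
\mathsf R_n(\beta,\tau)=\sup_{d\ge1}\ \inf_{\hat{\mathsf S}}\ \sup_{\mu,\nu\in\mathcal W_{\beta,\sigma}(\mathbb R^d)}\sigma^{-4}\,\mathbb E|\hat{\mathsf S}-\mathsf S_\varepsilon(\mu,\nu)|,
$$
where $\hat{\mathsf S}$ ranges over all estimators based on the two samples. By scaling, this depends on $(\sigma,\varepsilon)$ only through $\tau$.

**Theorem 2 (Minimax lower bounds).** For each $\beta>0$ there are $c,\tau_1>0$, depending only on $\beta$, such that the following hold for $\tau\ge\tau_1$.

- **(a)** If $\beta>1$, then $\sup_n\sqrt n\,\mathsf R_n\ge\exp\big(c\tau^{\beta/(2\beta-2)}\big)$.
- **(b)** If $\beta=1$, then $\sup_n\sqrt n\,\mathsf R_n\ge\exp\exp\big(c\sqrt\tau\log\tau\big)$.
- **(c)** If $\beta<1$ and $\delta>0$, then $\mathsf R_n\ge\exp(-(\log n)^{\beta+\delta})$ for all $n\ge n_0(\beta,\tau,\delta)$.

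**Corollary 3 (Threshold).** The quantity $\sup_n\sqrt n\,\mathsf R_n(\beta,\tau)$ is finite for every $\tau$ if and only if $\beta\ge1$. For $\beta<1$, there is $\tau_c(\beta)\in(0,\infty)$ such that it is finite for $\tau<\tau_c$ and infinite for $\tau>\tau_c$.

The corollary follows from the two theorems because the classes $\mathcal W_{\beta,\sigma}$ increase with $\sigma$.

**Comments.**

- **Tails.** As in [ZGMS24], the assumption concerns the norm of the random vector. A centered Gaussian satisfies it with $\beta=2$ and $\sigma^2=4\operatorname{tr}\Sigma$.
- **Optimality.** Parts (a) and (b) of Theorem 2 concern the best constant valid for all $n$. They make no claim about the limit of $\sqrt n\,\mathsf R_n$.
- **Fixed dimensions.** Theorem 1(d) improves both the tail assumption and the exponent in (1). We do not claim that its exponent is optimal.

**Proof outline.** We first reduce to $\mathsf S_2$ and truncate the marginals. The upward bias is controlled by the singular values of one optimal matrix. Downward deviations involve all matrices, but $\Phi$ can be nonconvex in only $\mathrm{poly}(T)$ fixed directions, over which we chain. For $\beta\le1$, the fixed-point equation (6) supplies the extra singular value decay that is needed.

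## 4. Proof of Theorem 1

By scaling, take $\sigma=1$, so that $\tau=1/\varepsilon$.

### 4.1. Centering and truncation

Translate the populations to have mean zero. They still satisfy
$$
\mu(\|x\|\ge r)+\nu(\|y\|\ge r)\le Ce^{-cr^\beta},\qquad r\ge0.\tag{7}
$$
The empirical means have $L^2$ norm at most $C/\sqrt n$. Hence, for empirical marginals, the last two terms of (3) have expected supremum at most $C/\sqrt n$ in absolute value.

The functional $\mathsf S_1(\hat\mu_n,\hat\nu_n)$ consists of two V-statistics and a product of sample means. Their kernels have second moments at most $C$, so its expected error is also at most $C/\sqrt n$. It remains to treat $\mathsf S_2$.

Suppose $(X,X')$ couples $\mu,\mu'$ and $(Y,Y')$ couples $\nu,\nu'$. Pass the two coordinates of a plan in $\Pi(\mu,\nu)$ independently through the corresponding conditional laws. This gives a plan in $\Pi(\mu',\nu')$ with no larger mutual information. Hölder's inequality for the other two terms of $J$, and symmetry, give
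$$
|\mathsf S_2(\mu,\nu)-\mathsf S_2(\mu',\nu')|\le CM^{3/4}\big(\|X-X'\|_{L^4}+\|Y-Y'\|_{L^4}\big),
$$
where $M$ is the sum of the four fourth moments.

Apply this to the map $x\mapsto x\mathbf 1_{\{\|x\|\le R\}}$, for both the populations and the samples. The expected change is at most $Ce^{-cR^\beta}$. Put $R_n=(C_0\log 2n)^{1/\beta}$, with $C_0\ge2$ large enough that this change is $O(n^{-1/2})$ at $R=R_n$.

From now on, $1\le R\le R_n$ and the marginals are supported in the centered balls of radius $R$. Truncation preserves (7), and centering is no longer needed.

### 4.2. Complexity of the optimal density

For a matrix $A$ and $r\ge1$, let $N_A(r)$ be the supremum of
$$
\int_{\|y\|\le r}\ \sup_{\|x\|\le r}p(x,y)\,d\nu(y)
$$
and of the same expression with the marginals exchanged. The supremum is over all compactly supported pairs, and $p$ is their EOT density for $c_A$. Such integrals are known as Shtarkov sums [Sht87].

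Write $a_i=s_i(A)$, with left singular vectors $e_i$. For $\|x\|\le r$, put
$$
u(x)=2^{-1/2}\big(\|x\|^2/r^2,\ \langle x,e_1\rangle/r,\ \langle x,e_2\rangle/r,\dots\big).
$$
Define $v(y)$ in the same way from the right singular vectors. Then $\|u\|,\|v\|\le1$ and
$$
-\tau c_A(x,y)=\sum_{i\ge0}b_iu_i(x)v_i(y),\qquad b_0=8\tau r^4,\quad b_i=64\tau r^2a_i\ \ (i\ge1).\tag{8}
$$

**Lemma 4.** For every $t>0$,
$$
N_A(r)\le e^{4t}\prod_{i:\,b_i>t}\frac{3b_i}{t}.\tag{9}
$$
If $\|A\|_1\le C$, then
$$
N_A(r)\le e^{Cr\sqrt T}.\tag{10}
$$
If in addition $\operatorname{rank}A\le d$, then $N_A(r)\lesssim_{\beta,d}(Tr^4)^{(d+1)/2}$.

*Proof.* We may assume that $\nu$ charges the ball of radius $r$. On this ball, let
$$
q_\theta(y)=\exp\big(\langle\theta,v(y)\rangle+\tau g(y)-\Psi(\theta)\big),
$$
where $\Psi(\theta)$ makes the $\nu$-integral over the ball equal to one. Restricting a density and renormalizing it can only increase it. Thus $p(x,y)\le q_{\theta(x)}(y)$, where $\theta(x)=(b_iu_i(x))_i$. Also $q_\theta\le e^{2\|\theta-\theta'\|}q_{\theta'}$.

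The ellipsoid with semiaxes $\{b_i:b_i>t\}$ contains a ball of radius $t$. By volume comparison, it has a $t$-net of size at most $\prod_{b_i>t}3b_i/t$. The remaining coordinates of $\theta(x)$ have norm at most $t$. Hence $\sup_xp(x,y)\le e^{4t}\sum_\theta q_\theta(y)$, with the sum over the net. Integration proves (9).

For (10), take $t=r\sqrt T$. Since $a_i\le C/i$, we have $b_i/t\le Ct/i$ for $i\ge1$, and $b_0/t\le8t^3$. Now use $z^m/m!\le e^z$.

For the last assertion, all $\theta(x)$ lie in a ball of radius $b=CTr^4\ge1$ in $\mathbb R^{d+1}$. Let $\theta_y$ maximize $q_\theta(y)$ on that ball, and use Minty's change of variables $z_y=\theta_y/b+v(y)$. Optimality of $\theta_{y'}$ at $y'$ gives
$$
\log\frac{q_{\theta_y}(y)}{q_{\theta_{y'}}(y)}\le\langle\theta_y-\theta_{y'},v(y)-v(y')\rangle\le\frac b4\|z_y-z_{y'}\|^2.
$$
As $\|z_y\|\le2$, the set of points $z_y$ contains a $b^{-1/2}$-net of itself of size at most $(5\sqrt b)^{d+1}$. Sum the corresponding densities and integrate. ∎

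### 4.3. Upward bias

**Lemma 5.** Let $\|A\|_{\rm op}\le C$ and let $\mu,\nu$ be supported in the balls of radius $R$. Put $t_j=\mu(\|x\|\ge j-1)+\nu(\|y\|\ge j-1)$. Then
$$
\mathbb E\,\mathsf{OT}_A(\hat\mu_n,\nu)-\mathsf{OT}_A(\mu,\nu)\le\frac{C\,(1+M_{16}(\mu)+M_{16}(\nu))^{1/4}}{\sqrt n}\sum_{j=1}^{\lceil R\rceil}j^4N_A(j)^{1/2}t_j^{1/4}.
$$

*Proof.* Let $\pi=p\,\mu\otimes\nu$ be the optimal plan and set $\rho=p\,\hat\mu_n\otimes\nu$. The marginals of $\rho$ are $\hat\mu_n$ and $\alpha\nu$, where $\alpha(y)=\hat\mu_np(\cdot,y)$.

Draw $(X,Y)\sim\rho$. With probability $1\wedge\alpha(Y)^{-1}$, set $Y'=Y$. Otherwise draw $Y'$ independently from the normalization of $(1-\alpha)_+\nu$. Then $Y'\sim\nu$, and data processing gives
$$
\mathsf I(X;Y')\le\mathsf I(\rho)\le\mathsf D_{\rm KL}(\rho\|\hat\mu_n\otimes\nu)=\rho\log p.
$$
Since $\mathbb E\rho(c_A+\varepsilon\log p)=\mathsf{OT}_A(\mu,\nu)$, only the cost of redrawing remains to be bounded.

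Define
$$
\zeta(y)=\hat\mu_n(\|x\|^4p(x,y)),\qquad\bar\zeta=\mathbb E\zeta,\qquad w(y)=1+\|y\|^4+\bar\zeta(y).
$$
We have $|c_A|\le C(1+\|x\|^4+\|y\|^4)$ and $(1-1/\alpha)_+\le1\wedge|\alpha-1|$. The cost of redrawing is therefore at most
$$
C\int\big[(1+\|y\|^4)|\alpha-1|+\zeta(1-1/\alpha)_+\big]d\nu\le C\int\big[w|\alpha-1|+|\zeta-\bar\zeta|\big]d\nu.
$$
Its expectation is at most $Cn^{-1/2}\nu(ws)$, where $s(y)^2=\int(1+\|x\|^8)p(x,y)^2d\mu(x)$.

Put $\ell(x,y)=\lceil1\vee\|x\|\vee\|y\|\rceil$ and $m_j(y)=\mathbf 1_{\{\|y\|\le j\}}\sup_{\|x\|\le j}p(x,y)$. Then
$$
s(y)\le\sum_j\big(2j^8m_j(y)\,\pi(\ell=j\mid y)\big)^{1/2}.
$$
Two applications of Cauchy–Schwarz give
$$
\nu(ws)\le\sqrt2\sum_jj^4N_A(j)^{1/2}\,\|w\|_{L^4(\nu)}\,\pi(\ell=j)^{1/4}.
$$
Finally, $\pi(\ell=j)\le t_j$. Since $\bar\zeta(y)=\mathbb E_\pi[\|X\|^4\mid Y=y]$, Jensen's inequality gives the required bound on $\|w\|_{L^4(\nu)}$. ∎

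### 4.4. Downward deviations

**Lemma 6.** Suppose that $\mu,\nu$ are supported in the balls of radius $R\in[1,R_n]$ and have sixteenth moments at most $M$. Then
$$
\mathbb E\big(\mathsf S_2(\mu,\nu)-\mathsf S_2(\hat\mu_n,\nu)\big)_+\le\frac{\Gamma}{\sqrt n},\qquad\Gamma=C_{\beta,M}T^9\wedge C_{\beta,M,d_x,d_y}T^{3/4}.
$$

*Proof.* Constants in this proof may also depend on $M$.

**Step 1: isolating the nonconvex directions.** Let $P_x$ and $P_y$ project onto the leading $k\wedge d_x$ and $k\wedge d_y$ eigenvectors of $\Sigma_\mu$ and $\Sigma_\nu$. On matrices, define the orthogonal projections $P\Theta=P_x\Theta P_y$ and $Q=\mathrm{Id}-P$. The range of $P$ has dimension $D\le k^2$.

Put $W=(xx^\top,yy^\top,\|x\|^6,\|y\|^6)$, viewed as a Euclidean vector. Call a probability measure $\gamma$ *admissible* if $\|(\gamma-\mu\otimes\nu)W\|\le\xi_0$, where $\xi_0\le1$ is chosen below.

Let $\Theta=Q\Theta$ have unit Frobenius norm, and write $\Theta=(I-P_x)\Theta+P_x\Theta(I-P_y)$. The discarded eigenvalues of $\Sigma_\mu,\Sigma_\nu$ are at most $C/k$. Splitting according to whether $\|x\|\vee\|y\|\le r$, we get, for admissible $\gamma$,
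$$
\int(x^\top\Theta y)^2d\gamma\le4r^2(C/k+\xi_0)+r^{-2}\gamma(\|x\|^6+\|y\|^6).
$$
Choose $r^2=CT$, then $k=\lceil CT^2\rceil$ and $\xi_0=cT^{-2}$, so that the right side is at most $1/(128T)$. By Cauchy–Schwarz, any admissible $\pi,\rho$ satisfy
$$
16\|Q(\pi-\rho)Z\|_F^2\le\tfrac\varepsilon2\mathsf H^2(\pi,\rho).\tag{11}
$$

Let $\mathcal A$ be a Frobenius ball of radius $C$ in the range of $P$, large enough to contain $P\pi Z/2$ whenever both marginals of $\pi$ have sixth moments at most $M+2$. For $A\in\mathcal A$, choose a minimizer $B_A$ of $B\mapsto\Phi(A+B)$ over the range of $Q$. Put $\tilde A=A+B_A$.

Let $\pi_A,p_A,f_A,g_A$ be the population plan, density and potentials for $c_{\tilde A}$, normalized by $\nu g_A=0$. By (4), $2B_A=Q\pi_AZ$. In particular, $\|\tilde A\|_F\le C$. Define
$$
J_A(\pi)=J(\pi)+8\|2A-P\pi Z\|_F^2.
$$
Take $\mu'\in\{\mu,\hat\mu_n\}$, $\pi\in\Pi(\mu',\nu)$ and $\rho=p_A\,\mu'\otimes\nu$. Equation (4) and the form of $p_A$ give
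$$
J_A(\pi)-J_A(\pi_A)=(\mu'-\mu)f_A+\varepsilon\mathsf D_{\rm KL}(\pi\|\rho)-8\|Q(\pi-\pi_A)Z\|_F^2.
$$
If $\pi$ and $\rho$ are admissible, (11) therefore yields
$$
J_A(\pi)-J_A(\pi_A)\ge(\mu'-\mu)f_A+\tfrac\varepsilon2\mathsf H^2(\pi,\rho)-16\|Q(\rho-\pi_A)Z\|_F^2.\tag{12}
$$

**Step 2: regularity of the potentials in $A$.** We have $|\mu f_A|=|\mathsf{OT}_{\tilde A}(\mu,\nu)|\le C$. Jensen's inequality in the marginal equations gives $f_A\le C(1+\|x\|^2)$ and $g_A\le C(1+\|y\|^2)$. Nonnegativity of $\mathsf D_{\rm KL}(\pi_A(\cdot\mid x)\|\nu)$ gives
$$
f_A(x)\ge\mathbb E_{\pi_A}[c_{\tilde A}(x,Y)-g_A(Y)\mid x]\ge-C\big(1+\|x\|^4+\mathbb E_{\pi_A}[\|Y\|^4\mid x]\big).
$$
The same argument applies to $g_A$. With $F_A=\varepsilon\log p_A=f_A\oplus g_A-c_{\tilde A}$, it follows that
$$
\|f_A\|_{L^4(\mu)}+\|F_A\|_{L^4(\mu\otimes\nu)}\le C,\qquad\|f_A\|_{L^\infty(\mu)}\le CR^4.\tag{13}
$$

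Let $A,A'\in\mathcal A$, $\delta=\|A-A'\|_F$ and $h=\mathsf H(\pi_A,\pi_{A'})$. Apply (12) with $\mu'=\mu$ to $(A,\pi_{A'})$ and to $(A',\pi_A)$, and add:
$$
\varepsilon h^2\le32\langle A-A',(\pi_A-\pi_{A'})Z\rangle\le C\delta h.
$$
Thus $\varepsilon h\le C\delta$ and $\|\tilde A-\tilde A'\|_F\le\delta+Ch\le CT\delta$.

Let $t\ge1$. On the set where $F_A,F_{A'}\ge-t$,
$$
|F_A-F_{A'}|\le2\varepsilon e^{t\tau/2}|\sqrt{p_A}-\sqrt{p_{A'}}|.
$$
By (13), the complement has measure at most $Ct^{-4}$ and contributes at most $C/t$ to the $L^2$ norm of $F_A-F_{A'}$. Since $f_A=\int(F_A+c_{\tilde A})\,d\nu$, we conclude that
$$
\|f_A-f_{A'}\|_{L^2(\mu)}\le C(\delta e^{tT}+1/t).\tag{14}
$$

**Step 3: chaining.** Choose $\delta_j$-nets $\mathcal A_j$ of $\mathcal A$, for $j\ge0$, with
$$
\delta_j=e^{-2^{j+1}T},\qquad\log(1+|\mathcal A_j|)\le CDT2^j.
$$
Stop at the first index $j_*$ with $\delta_{j_*}\le1/n$, and write $\mathcal A_*=\mathcal A_{j_*}$. Then $2^{j_*}T\le T+\log n$. Link each point of $\mathcal A_{j+1}$ to a nearest point of $\mathcal A_j$. By (14) with $t=2^j$, linked potentials are within $C2^{-j}$ in $L^2(\mu)$.

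Bernstein's maximal inequality [vdV98, Lemma 19.33] states that, for $m$ functions with $L^2(\mu)$ norm at most $u$ and supremum norm at most $b$,
$$
\mathbb E\max_f|(\hat\mu_n-\mu)f|\lesssim u\sqrt{\frac{\log(1+m)}n}+\frac{b\log(1+m)}n.
$$
Applying it to $\mathcal A_0$ and to each set of links gives
$$
\mathbb E\max_{A\in\mathcal A_*}|(\hat\mu_n-\mu)f_A|\le C\sqrt{\frac{DT}n}+\frac{CR^4D(T+\log n)}n.\tag{15}
$$

**Step 4: conclusion.** Put $\rho_A=p_A\,\hat\mu_n\otimes\nu$ and $\xi=\max_{A\in\mathcal A_*}\|(\rho_A-\pi_A)(W,Z)\|$. Each vector in this maximum is an average of $n$ centered i.i.d. vectors of norm at most $CR^6$. Its expected norm is at most $CR^6/\sqrt n$. The bounded differences inequality and a union bound give
$$
\mathbb E\xi^2\le CR^{12}D(T+\log n)/n.
$$

On $\{\xi\le\xi_0\}$, all these $\rho_A$ and all elements of $\Pi(\hat\mu_n,\nu)$ are admissible. Let $\pi$ attain $\mathsf S_2(\hat\mu_n,\nu)$ and choose $A\in\mathcal A_*$ within $1/n$ of $P\pi Z/2$. Then $J_A(\pi)\le J(\pi)+32/n^2$ and $J_A(\pi_A)\ge\mathsf S_2(\mu,\nu)$. By (12),
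$$
\mathsf S_2(\mu,\nu)-\mathsf S_2(\hat\mu_n,\nu)\le\max_{A\in\mathcal A_*}|(\hat\mu_n-\mu)f_A|+16\xi^2+32/n^2.
$$
The complementary event has probability at most $CT^4\mathbb E\xi^2$, and the left side never exceeds $12R^4$. The expected positive part is thus at most
$$
C\sqrt{DT/n}+CR^{16}T^4D(T+\log n)/n\le CT^9/\sqrt n,
$$
because $D\le CT^4$ and $R\le R_n$.

For the other bound, take $P=\mathrm{Id}$, so $Q=0$ and $D=d_xd_y$. Now (12) needs no admissibility and has no last term. We exclude only the event $M_6(\hat\mu_n)>M_6(\mu)+1$, which has probability at most $C/n$. The result is bounded by a multiple of (15), and hence by $C_DT^{3/4}/\sqrt n$ when $n\ge T^{3/2}$. For smaller $n$, use $\mathbb E|\mathsf S_2(\hat\mu_n,\nu)|\le C$. ∎

### 4.5. Combining the estimates

Let $A$ minimize (5) for the truncated populations, and put $\Delta=\mathsf S_2(\hat\mu_n,\hat\nu_n)-\mathsf S_2(\mu,\nu)$. Then
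$$
\Delta\le\mathsf{OT}_A(\hat\mu_n,\hat\nu_n)-\mathsf{OT}_A(\mu,\nu).
$$
To bound $\mathbb E\Delta$, apply Lemma 5 to the first sample, and then conditionally to the second. Hölder's inequality averages the empirical moments and tail masses that appear in the second application.

To bound $\mathbb E(-\Delta)_+$, apply Lemma 6 twice in the same way. In its second application, the event $M_{16}(\hat\mu_n)>M_{16}(\mu)+1$ contributes at most $CR^4/n$, by Chebyshev's inequality.

Since $|\Delta|=\Delta+2(-\Delta)_+$, Section 4.1 and (7) give
$$
\mathsf E_n\le Ce^{-cR^\beta}+\frac C{\sqrt n}\Big(\Gamma+\sum_{j=1}^{\lceil R\rceil}N_A(j)^{1/2}e^{-c_0j^\beta}\Big),\tag{16}
$$
where $c_0=c_0(\beta)>0$. By (6), $\|A\|_1\le C$.

Take $R=R_n$. Part (d) follows from the last assertion of Lemma 4. For $\beta>1$, Young's inequality gives $Cj\sqrt T\le c_0j^\beta/2+C'T^{\beta/(2\beta-2)}$. Together with (10), this proves (a).

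For the first assertion of (c), take $R=c'T^{-1/2}\log n$ with $c'$ small. If $R<1$, the assertion follows from $\mathsf E_n\le C$. Otherwise (10) bounds the parenthesis in (16) by $Ce^{CR\sqrt T}\le Cn^{1/4}$. Since $n^{-1/4}\le e^{-cR^\beta}$, the assertion follows.

### 4.6. Singular value decay

For the remaining assertions, take $R=R_n$. Let $\pi$ and $p$ be the plan and density for $A$.

Define $U:\mathbb R^{d_x}\to L^2(\mu)$ by $Uh=\langle h,\cdot\rangle$, and define $V:\mathbb R^{d_y}\to L^2(\nu)$ likewise. Both have Hilbert–Schmidt norm at most $C$. Let $\mathsf P_r:L^2(\nu)\to L^2(\mu)$ have kernel $p\,\mathbf 1_{\{\|x\|\vee\|y\|\le r\}}$. By (6), (7) and the marginal equations,
$$
2A=U^*\mathsf P_rV+E_r,\qquad\|E_r\|_1\le Ce^{-cr^\beta},\qquad\|\mathsf P_r\|_{\rm HS}^2\le N_A(r).\tag{17}
$$

**Proof of (b).** Put $\eta=c_0/400$. Choose $r=C\log T$ so that $\|E_r\|_1\le\eta^2/T$. The best rank-$m$ approximation of $\mathsf P_r$ has operator norm error at most $\sqrt{N_A(r)/m}$. Composing it with $U^*$ and $V$ shows that
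$$
2\sum_{i>m}a_i\le\eta^2/T+C\sqrt{N_A(r)/m}.
$$
By (10), some $m\le\exp(C\sqrt T\log T)$ satisfies $\sum_{i>m}a_i\le\eta^2/T$. Hence $a_{m+i}\le\eta^2/(Ti)$ for all $i\ge1$.

For $j\ge1/\eta$, apply (9) at radius $j$ with $t=\eta j$. Now $b_{m+i}/t\le64t/i$, so
$$
\log N_A(j)\le196\eta j+(m+1)\log(CTj^4).
$$
This is at most $c_0j$ for $j\ge j_0:=C(m+T)^2$. Using (10) for $j<j_0$, the sum in (16) is at most
$$
C+j_0e^{Cj_0\sqrt T}\le\exp\exp(C\sqrt T\log T).\qquad∎
$$

**Proof of the second assertion of (c).** Put $\gamma=4/\beta$. Let $k_*$ be large, depending only on $\beta$. Choose $B=B(\beta)\ge1$ so that
$$
a_i\le Bi^{-\gamma}\tag{18}
$$
holds for $i\le k_*$, and set $\tau_0=1/B$. We prove (18) for all $i$ by induction, assuming $\tau\le\tau_0$. The constants and $o(1)$ terms below do not depend on $B$ or $k_*$.

Suppose (18) holds up to some $k\ge k_*$. Choose $r=(C\log k)^{1/\beta}$ so that $\|E_r\|_1\le k^{-\gamma-1}$. In (8), we have $b_0\le8r^4$ and $b_i\le64r^2(i\wedge k)^{-\gamma}$. Put $\delta=k^{-\gamma+1/2}$. We approximate $p$ on the balls of radius $r$, with relative error $C\delta$, by a kernel of low rank.

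First discard the coordinates $i>k$ in (8). This causes relative error at most $Cr^2k^{-\gamma}\le\delta$.

Next, at most $Cr^{2/\gamma}=O(\sqrt{\log k})$ of the remaining coordinates have $b_i>1/2$. The net in Lemma 4, with $t=1/2$, partitions the $x$-ball into $k^{o(1)}$ cells. On a cell with net point $\theta$,
$$
\sum_{i\le k}b_iu_iv_i=\langle\theta,v\rangle+\sum_{i\le k}b_i'u_i'v_i,\qquad b_i'=b_i\wedge\tfrac12,\quad\|u'\|\le\sqrt2.
$$
Here $u_i'=2(b_iu_i-\theta_i)$ if $b_i>1/2$, and $u_i'=u_i$ otherwise.

In the multi-index expansion
$$
\exp\Big(\sum_{i\le k}b_i'u_i'v_i\Big)=\sum_\alpha\frac{(b')^\alpha(u')^\alpha v^\alpha}{\alpha!},
$$
keep the terms with $(b')^\alpha\ge\delta$. The omitted terms total at most $\delta e^{\sqrt2}$ in absolute value, while the left side is at least $e^{-1}$.

Put $q=1/(\gamma-1/4)$. Since $q\gamma>1$, we have $\sum_i(b_i')^q\le Cr^{2/\gamma}$. The number of terms kept is therefore at most
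$$
\delta^{-q}\prod_{i\le k}\big(1-(b_i')^q\big)^{-1}\le k^{(\gamma-1/2)/(\gamma-1/4)+o(1)}.
$$
Each term has rank one, and so does the factor $e^{\tau f(x)+\tau g(y)+\langle\theta,v(y)\rangle}$ that multiplies it. Summing over the cells gives, for $k_*$ large, a kernel $\tilde p$ of rank at most $m=\lfloor k/3\rfloor$ with $|p-\tilde p|\le C\delta p$ on the two balls.

The positive kernel $p$ is a conditional expectation, and hence an $L^2$ contraction. Thus $s_{m+1}(\mathsf P_r)\le C\delta$. By (17) and the product inequality for singular values,
$$
2a_{k+1}\le k^{-\gamma-1}+s_{m+1}(U)\,s_{m+1}(\mathsf P_r)\,s_{m+1}(V)\le Ck^{-\gamma-1/2}.
$$
This is at most $(k+1)^{-\gamma}$ for $k_*$ large, which closes the induction.

Finally, (18) and (9) with $t=1$ give $\log N_A(j)\le Cj^{\beta/2}\log(2j)$. The sum in (16) is then bounded, and $T=3$. This completes the proof of Theorem 1. ∎

## 5. Proof of Theorem 2

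The measures constructed below have scale $\sigma_0=\sigma_0(\beta)$. In this section we write $\tau=1/\varepsilon$. This differs from the parameter in Theorem 2 by the factor $\sigma_0^4$, which affects only constants.

### 5.1. Self-alignment

Let $\mu$ be centered and finitely supported, with masses $\mu_x$. For $G\succeq0$, define the cost
$$
d_G(x,y)=2(\|x\|^2-\|y\|^2)^2+8(x-y)^\top G(x-y),
$$
and let $K=e^{-\tau d_G}$, a matrix indexed by the atoms. By (2), the EOT value between $\mu$ and itself is
$$
\mathsf W_G(\mu)=\max_{h>0}\ \varepsilon\Big(2\sum_x\mu_x\log\frac{h_x}{\mu_x}+1-h^\top Kh\Big).\tag{19}
$$
At the maximizer, the optimal plan is $\pi_{xy}=h_xh_yK_{xy}$. In particular, $h^\top Kh=1$ and $h_x^2=\pi_{xx}\le\mu_x$.

**Lemma 7.** We have
$$
\mathsf S_\varepsilon(\mu,\mu)=\min_{G\succeq0}\big\{8\|\Sigma_\mu-G\|_F^2+\mathsf W_G(\mu)\big\}.
$$
A minimizer and its plan satisfy $G=\sum_{x,y}\pi_{xy}\,xy^\top$.

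*Proof.* For a singular value decomposition $A=UDV^\top$, put $A_1=UDU^\top$ and $A_2=VDV^\top$. Define
$$
\phi_1(x)=(2\|x\|^2,\sqrt{32D}\,U^\top x),\qquad\phi_2(x)=(2\|x\|^2,\sqrt{32D}\,V^\top x).
$$
Then $c_A(x,y)=-\langle\phi_1(x),\phi_2(y)\rangle$ and $c_{A_i}(x,y)=-\langle\phi_i(x),\phi_i(y)\rangle$.

Let $f_i$ be the symmetric potential for $A_i$. The kernel $e^{\tau\langle\cdot,\cdot\rangle}$ is positive semidefinite, so Cauchy–Schwarz gives $\int e^{\tau(f_1\oplus f_2-c_A)}d\mu\otimes\mu\le1$. Inserting $(f_1,f_2)$ in (2) yields $2\Phi(A)\ge\Phi(A_1)+\Phi(A_2)$. We may therefore restrict (5) to $A=G/2\succeq0$.

The claim now follows from (3), (6) and the identities
$$
\mathsf S_1(\mu,\mu)=4M_4(\mu)+8\|\Sigma_\mu\|_F^2,\qquad\mathsf{OT}_{G/2}(\mu,\mu)=\mathsf W_G(\mu)-4M_4(\mu)-16\langle G,\Sigma_\mu\rangle.\qquad∎
$$

### 5.2. Nested shells

Fix a large absolute constant $\Lambda$. Given $n$, an integer $L\ge1$ and radii $r_1,\dots,r_L$, put
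$$
k_L=2000n^2,\qquad k_{\ell-1}=\lceil\Lambda\log k_\ell\rceil,\qquad w_\ell=2^{-\ell-1}e^{-r_\ell^\beta}\qquad(1\le\ell\le L).
$$
Let $w_0=1-\sum_{\ell\ge1}w_\ell\ge1/2$. We impose the following conditions, with $C_1=C_1(\beta)$ sufficiently large.

- **(C1)** $r_1\ge2$, $r_{\ell+1}\ge2r_\ell$, and $\tau\ge\Lambda k_0^2$.
- **(C2)** $\tau r_\ell^2w_{\ell-1}\ge\Lambda k_{\ell-1}\log(k_\ell/w_\ell)$ for $1\le\ell\le L$.
- **(C3)** $n\ge C_1\tau r_L^2$.

Work in an orthogonal sum $E_0\oplus\dots\oplus E_L$, where $E_\ell$ has orthonormal basis $(e_{\ell,i})_{i\le k_\ell}$. The measure $\mu$ gives total mass $w_\ell$ to shell $\ell$, defined as follows.

*Shell $0$.* Put $\varrho_j=(1+j/(2k_0))^{1/2}$. The atoms are $\varrho_ie_{0,i}$ and $-\varrho_{k_0+i}e_{0,i}$ for $1\le i\le k_0$. Their masses are inversely proportional to their norms.

*Shell $\ell\ge1$.* Choose unit vectors $z_{\ell,i}\in E_{\ell-1}$, $i\le k_\ell$, with $|\langle z_{\ell,i},z_{\ell,j}\rangle|\le1/2$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $k_{\ell-1}\ge16\log k_\ell$. The atoms are
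$$
\pm\frac{r_\ell}{\sqrt2}(z_{\ell,i}+e_{\ell,i}),\qquad i\le k_\ell,
$$
all with equal mass.

Every shell is centered, and every atom of shell $\ell$ has mass at least $w_\ell/(3k_\ell)$. Also $\int e^{\|x\|^\beta}d\mu\le\exp(2^{\beta/2})+1/2$. By Jensen's inequality, $\mu\in\mathcal W_{\beta,\sigma_0}$ for some $\sigma_0(\beta)$.

**Lemma 8.** Assume (C1) and (C2), and let $G$ be a minimizer in Lemma 7. Then every atom $x$ satisfies
$$
\eta(x):=\sum_{y\ne x}\sqrt{\mu_y/\mu_x}\,K_{xy}\le1.
$$

*Proof.* **Different shells.** Let $x,y$ lie in shells $\ell\ne\ell'$, and put $j=\ell\vee\ell'$. Their squared norms differ by at least $r_j^2/2$, so $K_{xy}\le e^{-\tau r_j^4/2}$. By (C1) and (C2), $k_i/w_i\le e^{\tau r_j^4/\Lambda}$ for all $0\le i\le j$. Thus shell $\ell'$ contributes at most
$$
(6k_{\ell'}k_\ell/w_\ell)^{1/2}e^{-\tau r_j^4/2}\le\sqrt6\,e^{-\tau r_j^4/4}
$$
to $\eta(x)$. The other shells together contribute at most $\sqrt6\sum_{j\ge1}je^{-\Lambda16^j/4}\le1/2$.

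**Shell $0$.** Distinct squared norms differ by at least $1/(2k_0)$. For $x$ in shell $0$, that shell therefore contributes at most $2\sqrt2\sum_{i\ge1}e^{-\Lambda i^2/2}\le1/2$. Hence $\eta\le1$ on shell $0$.

The same estimate shows that the matrix $(e^{-2\tau(s-s')^2})$, indexed by all distinct squared norms, is $\succeq I/2$. The other factor of $K$ is a Gaussian kernel and is positive semidefinite. The Schur product theorem now gives
$$
(\pi_{xy})\succeq\tfrac12\big(\pi_{xy}\mathbf 1_{\{\|x\|=\|y\|\}}\big),\tag{20}
$$
and each diagonal block on the right is positive semidefinite.

**Induction.** Suppose that $\eta\le1$ on shell $\ell$. If $\ell\ge1$, suppose also that the block of $K$ on this shell has off-diagonal row sums at most $1/2$. For $x$ in the shell,
$$
\mu_x=h_x\sum_yh_yK_{xy}\le h_x\sqrt{\mu_x}\,(1+\eta(x)),
$$
so $h_x^2\ge\mu_x/4$. The equal-norm blocks of $\pi$ in this shell are therefore $\succeq\operatorname{diag}(\mu_x)/8$. For $\ell=0$ these blocks are singletons. By (20) and Lemma 7, for every vector $v$,
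$$
v^\top Gv\ge\frac1{16}\sum_{x\in\text{shell }\ell}\mu_x\langle v,x\rangle^2.
$$

Let $v=y-y'$ for distinct atoms $y,y'$ of shell $\ell+1$. Then $v\in E_\ell\oplus E_{\ell+1}$, and its $E_\ell$ component has squared norm at least $r_{\ell+1}^2/2$. Both atoms $x$ of shell $\ell$ with index $i$ satisfy $|\langle v,x\rangle|\ge|\langle v,e_{\ell,i}\rangle|$. Hence
$$
v^\top Gv\ge\frac{w_\ell r_{\ell+1}^2}{48k_\ell},\qquad K_{yy'}\le\exp\Big(-\frac{\tau w_\ell r_{\ell+1}^2}{6k_\ell}\Big)\le k_{\ell+1}^{-\Lambda/6},
$$
where the last step uses (C2). The off-diagonal row sums in shell $\ell+1$ are at most $2k_{\ell+1}^{1-\Lambda/6}\le1/2$. Its masses are equal, so $\eta\le1$ there as well. ∎

### 5.3. Reduction to testing

**Lemma 9.** Under (C1)–(C3), every estimator has expected absolute error at least $\varepsilon w_L/5$ for some pair of measures in $\mathcal W_{\beta,\sigma_0}(E_0\oplus\dots\oplus E_L)$.

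*Proof.* Write $w=w_L$, $k=k_L$ and $m=k/100=20n^2$. For $I\subset\{1,\dots,k\}$ of size $m$, obtain $\mu^I$ from $\mu$ by spreading the mass of shell $L$ uniformly over the $2m$ atoms with indices in $I$. This measure is centered and has the same radial law as $\mu$.

Fix a minimizer $G$ for $\mu$, and let $h^I$ maximize (19) for $\mu^I$ with this same $G$. Define $h=h^I$ on the shells below $L$, and $h_x=\sqrt{\mu_x}$ on shell $L$. Then $h_x\le\sqrt{\mu_x}$ everywhere.

In $h^\top Kh$, pairs of atoms below shell $L$ contribute at most $1-w$, since these terms are entries of the plan for $\mu^I$. The diagonal of shell $L$ contributes $w$. By Lemma 8, all other terms contribute at most $2\sum_{x\in\text{shell }L}\mu_x\eta(x)\le2w$. Thus $h^\top Kh\le1+2w$.

Let $s=2\sum_x\mu_x\log(h_x^I/\mu_x)$, summed over the shells below $L$. Using (19) and $(h_x^I)^2\le\mu_x^I$,
$$
\tau\mathsf W_G(\mu)\ge s+w\log(2k/w)-2w,\qquad\tau\mathsf W_G(\mu^I)\le s+w\log(2m/w).
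$$
Since $\log100>4$, we get $\mathsf W_G(\mu)-\mathsf W_G(\mu^I)\ge2\varepsilon w$. The matrices $G,\Sigma_\mu,\Sigma_{\mu^I}$ have Frobenius norm at most $C$. Lemma 7 therefore gives
$$
\mathsf S_\varepsilon(\mu,\mu)-\mathsf S_\varepsilon(\mu^I,\mu^I)\ge2\varepsilon w-C\|\Sigma_{\mu^I}-\Sigma_\mu\|_F.
$$

For uniformly random $I$, the variance formula for sampling without replacement gives $\mathbb E\|\Sigma_{\mu^I}-\Sigma_\mu\|_F\le wr_L^2/\sqrt m$. By Markov's inequality and (C3), the gap above is at least $\varepsilon w$ with probability at least $0.9$.

Compare $2n$ draws from $\mu$ with $2n$ draws from $\mu^I$, averaged over $I$. Condition on the shell labels, the signs and the draws below shell $L$, which have the same law in both experiments. If no index in shell $L$ repeats, then in both experiments those indices are uniform over distinct tuples. The total variation distance is therefore at most $\binom{2n}2/m\le0.1$.

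Threshold an estimator at $\mathsf S_\varepsilon(\mu,\mu)-\varepsilon w/2$. The two error probabilities of this test sum to at least $0.9$. Discarding the sets $I$ with a smaller gap lowers the sum by at most $0.1$. So, under $\mu$ or under some $\mu^I$, the estimation error is at least $\varepsilon w/2$ with probability at least $0.4$. ∎

### 5.4. Choice of radii

Throughout, $\tau$ is sufficiently large and $a>0$ is sufficiently small, both in terms of $\beta$.

**Proof of (a).** Take
$$
L=2,\qquad r_1=2,\qquad r_2=(a\tau)^{1/(2\beta-2)},\qquad\lambda=r_2^\beta,\qquad n=\lceil e^{4\lambda}\rceil.
$$
Then $k_1$ and $\log(k_2/w_2)$ are $O(\lambda)$, while $w_1$ is a constant. As $\lambda^2=a\tau r_2^2$, (C2) holds for $\ell=2$.

Both $k_0$ and $\log(k_1/w_1)$ are $O(\log\tau)$. This gives (C1), and (C2) for $\ell=1$. Condition (C3) holds because $n$ grows faster than any power of $\tau$. By Lemma 9,
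$$
\sqrt n\,\mathsf R_n\ge c\,e^{\lambda}/\tau\ge e^{\lambda/2}.
$$

**Proof of (b).** Put $\lambda=a\sqrt\tau\log\tau$ and take
$$
L=3,\qquad r_1=2,\qquad r_2=\tfrac12\log\tau,\qquad r_3=e^\lambda,\qquad n=\lceil e^{4r_3}\rceil.
$$
Then $w_2=1/(8\sqrt\tau)$. We check (C2) shell by shell.

- For $\ell=3$, the left side is $\sqrt\tau\,r_3^2/8$ and the right side is $O(r_3^2)$.
- For $\ell=2$, the left side is $w_1\tau(\log\tau)^2/4$ and the right side is $O(\lambda^2)$. The condition holds for small $a$.
- For $\ell=1$, the left side is at least $2\tau$ and the right side is $O(\log^2\tau)$.

Conditions (C1) and (C3) hold as in (a). Lemma 9 gives
$$
\sqrt n\,\mathsf R_n\ge c\,e^{r_3}/\tau\ge\exp(e^\lambda/2).
$$

**Proof of (c).** Put $\theta=(1+1/\beta)/2$, so that $1<\theta<1/\beta$, and fix any $\theta'\in(1,\theta]$. Let $k_*$ be large, depending only on $\beta$. For large $n$, start at $2000n^2$ and iterate $k\mapsto\lceil\Lambda\log k\rceil$ until the value is at most $k_*$. This defines $L\ge2$ and $k_0\le k_*<k_1<\dots<k_L$. Set
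$$
r_\ell=(\log k_\ell)^{\theta}\quad(1\le\ell<L),\qquad r_L=(\log k_L)^{\theta'}.
$$

Since $r_{\ell+1}\ge\log k_{\ell+1}\ge k_\ell/(2\Lambda)\ge2r_\ell$, condition (C1) holds once $\tau\ge\Lambda k_*^2$. In particular $r_\ell\ge2^\ell$, so for $\ell\ge1$,
$$
w_\ell\ge\frac{e^{-r_\ell^\beta}}{2r_\ell}\ge\exp\big(-2(\log k_\ell)^{\theta\beta}\big)\ge\frac1{k_\ell}.
$$
Consequently (C2) follows from
$$
\tau w_{\ell-1}(r_\ell/\log k_\ell)^2\ge4\Lambda^2.\tag{21}
$$
For $\ell=1$, this holds if $\tau\ge8\Lambda^2$.

For $2\le\ell<L$, the left side of (21) is at least $\tau\varphi_\theta(k_{\ell-1})$, where
$$
\varphi_t(k)=\Big(\frac k{2\Lambda}\Big)^{2t-2}\exp\big(-2(\log k)^{\theta\beta}\big).
$$
Because $\theta\beta<1$, we have $\varphi_t(k)\to\infty$ as $k\to\infty$, for every $t>1$. Thus $\inf_{k\ge2}\varphi_\theta(k)>0$, and (21) holds for all these shells once $\tau\ge\tau_1(\beta)$. This threshold does not depend on $\theta'$.

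For $\ell=L$, the left side is at least $\tau\varphi_{\theta'}(k_{L-1})$, which tends to infinity with $n$. Condition (C3) also holds for large $n$. Lemma 9 now gives, for all sufficiently large $n$,
$$
\mathsf R_n\ge\frac{c\,e^{-r_L^\beta}}{\tau r_L}\ge\exp\big(-C(\log n)^{\theta'\beta}\big).
$$
Choosing $\theta'$ with $\theta'\beta<\beta+\delta$ completes the proof. ∎

## 6. Summary

Within the sub-Weibull scale, sub-exponential norms are exactly what is needed to estimate the quadratic EGW cost at a dimension-free parametric rate for every $\varepsilon$. With heavier tails, that rate persists under strong regularization. Under sufficiently weak regularization, no estimator attains any polynomial rate uniformly in the dimension.

We have not identified the numerical constants in the exponents or the critical value $\tau_c(\beta)$. For $\beta<1$, the exact rate for $\tau_c\le\tau<\tau_1$ also remains open.
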